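\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{algo}{Algorithm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\F{{\mathrm{\scriptscriptstyle F}}}
\def\cs{\mathcal{S}_{Y\mid X}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\cJ{\mathcal{J}}
\def\ii{\mathrm{i}}
\def\wh{\widehat}
\def\pr{\mathrm{pr}}
\def\tr{\mathrm{tr}}
\def\cov{\mathrm{cov}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{\bf Sparse Fr\'echet Sufficient Dimension Reduction without the Linearity Condition for Smooth Markov Random Field Predictors}
\author{Claude}
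\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-dimensional inverse regression relies on the linearity condition, which non-Gaussian graphical models need not satisfy. We show that graphical structure can replace this condition. The predictors form a light-tailed Markov random field with interactions of bounded order $\omega$ and bounded total strength at each node. The potentials are unknown and have $\lfloor\omega/2\rfloor+1$ derivatives, and the graph may be unknown and dense. The response lies in a complete separable metric space, and no smoothness of its conditional distribution is assumed. For a central subspace of bounded dimension with $s$ active predictors, we attain squared error $O\{s\log(np)/(n\lambda)\}$ whenever a signal strength $\lambda$ exceeds a multiple of $\{\log(np)/n\}^{1/2}$. Up to the argument of the logarithm, this is the minimax rate for standard normal predictors. The running time is polynomial when the signal is measured with test functions of boundedly many coordinates. With $s$ coordinates the signal is always positive, so no coverage condition is needed for bounded $s$. We also give simultaneous tests and confidence regions that need no sparsity. Lower bounds show that the smoothness assumed for testing is nearly necessary, and that statistical query algorithms pay a price of order $p^\omega$ for an unknown graph.
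\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background}

Fr\'echet regression relates a random object $Y$, such as a distribution or a point on a sphere, to a predictor $X\in\R^p$ \citep{petersen2019}. Sufficient dimension reduction (SDR) looks for a $p\times d$ matrix $\bm\beta$ with
\begin{equation}\label{eq:sdr}
Y\indep X\mid\bm\beta^\T X .
\end{equation}
The smallest column space of such a matrix is the central subspace $\cs$. Inverse regression \citep{li1991} estimates it without modelling the conditional distribution of $Y$. \citet{ying2022} and \citet{zhang2024} extended this approach to metric-space valued responses.

\citet{weng2023} took up the case in which $p$ exceeds the sample size $n$, only $s$ predictors are active, and the predictors have a graphical structure. Their estimator, GWIRE, puts the graph into a group penalty. Its Frobenius error is of order $s(\log p/n)^{1/2}$ under an irrepresentability condition, a minimum signal condition, and the requirement that neighbors of active predictors be active. They did not establish minimax optimality, and they left tests and confidence regions open.

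GWIRE targets $\cs$ only under two further conditions. The \emph{linearity condition} says that $\E(X\mid\bm\beta^\T X)$ is linear in $X$. The \emph{coverage condition} says that the kernel matrix misses no direction. The same conditions underlie the minimax theory of sparse sliced inverse regression \citep{tan2020,lin2021}. Linearity holds for Gaussian graphical models but can fail badly for others. In Example~\ref{ex:fail}, one smooth interaction makes the target of GWIRE point exactly at an irrelevant predictor.

There are two main ways to avoid linearity. The first uses nonparametric smoothing or reweighting \citep{hardle1989,cook1994,xia2007,ma2012}; these methods were developed for fixed $p$. The second uses Stein's identity with the score function of $X$ \citep{zhu2006,yang2017,babichev2018,tian2026}. In particular, \citet{yang2017} obtain near-optimal sparse rates when the distribution of $X$ is known. For binary predictors, \citet{chandrasekaran2025} learn functions of few variables under randomly perturbed Markov random fields. We know of no result that gives the sparse parametric rate for an arbitrary regression when the predictors are dependent and their distribution is unknown and nonparametric.

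This paper gives such a result. Suppose that the log density of $X$ is a sum of smooth functions of at most $\omega$ coordinates, with bounded total strength at each coordinate, and that the coordinates have light tails. Treat $\omega$ and $d$ as constants. We define signal strengths $\lambda_0\le\lambda_1\le\cdots$, where $\lambda_r$ uses test functions of $r$ coordinates. For Gaussian $X$, $\lambda_0$ is the eigenvalue that appears in the bound of \citet{weng2023}. For each fixed $r$ we prove the following.
\begin{enumerate}[label=(\roman*)]
\item \emph{Estimation.} If $\lambda_r\ge C\{\log(np)/n\}^{1/2}$, a polynomial-time estimator has squared Frobenius error at most $Cs\log(np)/(n\lambda_r)$ with high probability. It needs neither the graph nor the potentials. The rate is minimax optimal when $n\le p^{C}$, $2d\le s\le p^{1-c}$ and the lower bound on the signal is below a constant.
\item \emph{Coverage.} We always have $\lambda_s>0$. If the graph has maximum degree $\Delta$ and the characteristic function of $\bm\beta^\T X$ has no zeros, then already $\lambda_{d(\Delta+1)}>0$.
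\item \emph{Inference.} Hypotheses such as ``$X_j$ is inactive'' can be tested simultaneously at a guaranteed finite-sample level. Inverting the tests gives confidence regions for the coefficients. Their validity needs no sparsity and no signal condition.
\item \emph{The value of the graph.} For $r=0$ and bounded $s$, the running time is linear in $p$ when a bounded-degree graph is known, and of order $p^\omega$ otherwise, up to powers of $n$. A statistical query lower bound has the same exponent $\omega$.
\end{enumerate}

The method rests on two observations. First, shifting $X$ by a vector orthogonal to $\cs$ does not change the distribution of $Y$. We therefore recover $\cs$ by finding shifts of a few coordinates that cancel each other. Second, the effect of such a shift can be estimated at the rate $(\log p/n)^{1/2}$, although neither the regression nor the density can be estimated at that rate. Finite shifts matter here: their infinitesimal version is Stein's identity, and the resulting matrix is not estimable at the parametric rate (Example~\ref{ex:rough}).

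Several ingredients come from elsewhere. Shift effects are studied in causal inference \citep{diaz2012}, and \citet{cornacchia2025} show that randomly shifted inputs make index models easier to learn. The Fourier test functions are those of \citet{zhu2006}. Our forecaster uses the approachability idea of \citet{blackwell1956}, in the kernel form known as defensive forecasting \citep{vovk2007}. \citet{kim2022} observed that a predictor whose residuals are orthogonal to a density ratio estimates the shifted mean. We learn the ratio with the criterion of \citet{nguyen2010} and truncated mirror descent \citep{nazin2019}. Bounded total interaction strength is the width condition of \citet{klivans2017}, and \citet{vandermeulen2024} identified clique size as an effective dimension for density estimation. The main technical step here is to couple the ratio learner and the forecaster, so that the regret of the first pays for the linearization error of the second.

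\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for a Hilbert space norm and $\|\cdot\|_\F$ for the Frobenius norm. Put $w(x)=(1+|x|^2)^{1/2}$ and $[p]=\{1,\dots,p\}$, with $p\ge2$. The coordinate vectors are $e_1,\dots,e_p$. For $A\subseteq[p]$, $x_A$ is a subvector, $\bm\beta_A$ is a submatrix of rows, and $\R^A$ is identified with the vectors supported on $A$. The derivative in direction $u$ is $\partial_u$. Let $V_k$ be the set of vectors in $[-1,1]^p$ with at most $k$ nonzero coordinates. The vector $\lfloor v\rfloor_n$ is obtained by rounding each coordinate of $v$ toward zero to a multiple of $1/n$.

The columns of $\bm\beta$ are an orthonormal basis of $\cs$, and $P=\bm\beta\bm\beta^\T$. The active set is $S=\{j:Pe_j\ne0\}$, and $s=|S|$. Unless stated otherwise, $C,c,C_0,C_1,\dots$ are positive constants that depend only on the parameters $\omega,\gamma,L,k,r$ introduced below. They never depend on $n$, $p$, $s$ or the conditional distribution of $Y$.

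\subsection{Organization of the paper}

Section~\ref{sec:method} describes the central subspace through shifts. Section~\ref{sec:algorithm} gives the algorithms and Section~\ref{sec:theory} their guarantees. Section~\ref{sec:examples} contains examples and lower bounds, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in Appendix~\ref{app}.

\section{Fr\'echet SDR with graphical structure}\label{sec:method}

\subsection{Preliminary}

Let $Y$ take values in a Polish space with a compatible metric $m\le1/2$ of strong negative type. This means that
\[
m(y,y')=\tfrac12\|\varphi(y)-\varphi(y')\|^2
\]
for a map $\varphi$ into a separable Hilbert space $\cH$, and that the mean of $\varphi$ determines a probability measure. Fix a point $y_0$ and take $\varphi(y_0)=0$. Then $\|\varphi\|\le1$ and $\langle\varphi(y),\varphi(y')\rangle=m(y,y_0)+m(y',y_0)-m(y,y')$, so inner products are computed from distances.

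This places no restriction on the response space. Given any complete separable metric $m_0$ and a dense sequence $(y_j)_{j\ge1}$, the map $y\mapsto(2^{-j-1}\min\{1,m_0(y,y_j)\})_{j\ge1}$ is a homeomorphism onto a subset of $\ell^2$. The distance inherited from $\ell^2$ can serve as $m$, because separable Hilbert spaces have strong negative type \citep{lyons2013}.

Suppose that $X$ has a positive density $f$ on $\R^p$, and put $g(x)=\E\{\varphi(Y)\mid X=x\}$. The vectors $v$ such that $g(\cdot+tv)=g$ almost everywhere for every $t$ form a linear space $\mathcal N$. By Fubini's theorem, $g$ agrees almost everywhere with a function of the projection onto $\mathcal N^\perp$. Since $g(x)$ determines the conditional distribution of $Y$, this projection is sufficient. Conversely, a vector orthogonal to any sufficient subspace lies in $\mathcal N$. Hence
\begin{equation}\label{eq:invariance}
\cs=\mathcal N^\perp,
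\end{equation}
and we take $g(x)=g(Px)$.

\subsection{Shift effects}

For a shift $v\in\R^p$ and a frequency $\xi\in\R^p$, define
\begin{equation}\label{eq:T}
T_\xi(v)=\E\{e^{\ii\xi^\T X}g(X+v)\}
=\E\{\rho_v(X)\,e^{\ii\xi^\T(X-v)}\varphi(Y)\},
\qquad \rho_v(x)=\frac{f(x-v)}{f(x)} .
\end{equation}
The values lie in the complexification of $\cH$, which we regard as a real Hilbert space. The first expression gives $T_\xi(v)=T_\xi(Pv)$. The second follows by a change of variables. Fix an integer $r\ge0$ and measure the effect of $v$ by
\[
D(v)=\max_{\xi\in V_r}\ \max_{0\le\tau\le1}\|T_\xi(\tau v)-T_\xi(0)\| .
\]
Then $D(v)=0$ whenever $Pv=0$. No linearity condition is involved.

Let $\psi=-\nabla\log f$. Under the assumptions of Section~\ref{sec:theory}, the derivative of $T_\xi$ at zero in direction $u$ is
\[
\dot T_\xi(u)=\E\big[e^{\ii\xi^\T X}\,u^\T\{\psi(X)-\ii\xi\}\,\varphi(Y)\big].
\]
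For $d\ge1$, define the \emph{signal strength of order $r$} by
\begin{equation}\label{eq:lambda}
\lambda_r=\min_{u\in\cs,\ |u|=1}\ \max_{\xi\in V_r}\|\dot T_\xi(u)\|^2 .
\end{equation}
Order zero corresponds to the matrix
\[
B^\star=-\E\{\psi(X)\psi(\widetilde X)^\T m(Y,\widetilde Y)\},
\]
where $(\widetilde X,\widetilde Y)$ is an independent copy of $(X,Y)$. The target of GWIRE is $B=\Sigma^{-1}\Lambda\Sigma^{-1}$, where $\Sigma=\cov(X)$ and $\Lambda=-\E\{(X-\E X)(\widetilde X-\E X)^\T m(Y,\widetilde Y)\}$. For Gaussian $X$ we have $\psi(x)=\Sigma^{-1}(x-\E X)$, so $B^\star=B$.

\subsection{The role of the graph}

We assume the factorization
\begin{equation}\label{eq:mrf}
f(x)\propto e^{-U(x)},\qquad U(x)=\sum_{K\in\cK}U_K(x_K).
\end{equation}
Here $\cK$ is a known family of nonempty subsets of $[p]$ of size at most $\omega$, where $\omega\ge2$. The potentials $U_K$ are unknown and may vanish. Two predictors are neighbors if some nonzero potential involves both. If the graph is known, $\cK$ can be the family of its cliques of size at most $\omega$. Otherwise $\cK$ contains all nonempty sets of size at most $\omega$. Put
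\[
Q=\max_j|\{K\in\cK:j\in K\}|\le p^{\omega-1}.
\]

Let $\cK_v$ consist of the members of $\cK$ that meet the support of $v$. All other potentials cancel from the density ratio, as does the normalizing constant:
\begin{equation}\label{eq:logratio}
\log\rho_v(x)=\sum_{K\in\cK_v}\delta_K(x_K),\qquad \delta_K=U_K-U_K(\cdot-v_K).
\end{equation}
For a sparse shift, the log ratio is thus a sum of low-dimensional functions whose total size does not grow with $p$.

\section{Estimation procedure}\label{sec:algorithm}

\subsection{Estimating one shift effect}

Fix a nonzero $v\in V_k$. Let $(X_l,W_l)$, $l\in[n]$, be independent copies of $(X,W)$, where $W$ lies in the unit ball of a separable Hilbert space, again denoted by $\cH$. We estimate $\E\{\rho_v(X)W\}$. By \eqref{eq:T}, the choice $W=e^{\ii\xi^\T(X-v)}\varphi(Y)$ gives $T_\xi(v)$.

Put $\alpha=\lfloor\omega/2\rfloor+1$ and $b=\gamma+\omega$, where $\gamma$ is the growth exponent in Assumption~\ref{A1} below. Let $\cR_K$ be the space of functions $w^bu$ with $u$ in the Sobolev space $H^\alpha(\R^K)$, with the norm of $u$. Since $\alpha>|K|/2$, this is a reproducing kernel Hilbert space. Its kernel $\kappa_K$ is a Mat\'ern kernel multiplied by $w^b(x_K)w^b(x'_K)$. We scale the norm so that $\kappa_K(x,x)=w^{2b}(x_K)$. Elements of $\cR_K\otimes\cH$ are viewed as $\cH$-valued functions of $x_K$.

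We use the following online rule twice. A \emph{learner} with step size $\eta$ on Hilbert spaces $\mathcal E_1,\dots,\mathcal E_N$ keeps a state $Z_j\in\mathcal E_j$ for each $j$, initially zero. In each round it proposes
\begin{equation}\label{eq:learner}
\theta_j=\frac{\sinh\|Z_j\|}{\sum_{i=1}^N\cosh\|Z_i\|}\,\frac{Z_j}{\|Z_j\|},\qquad j\in[N],
\end{equation}
with the convention $0/\|0\|=0$. Note that $\sum_j\|\theta_j\|\le1$. It then receives vectors $h_j\in\mathcal E_j$, and adds $\eta h_j$ to $Z_j$ for those $j$ with $\eta\|h_j\|\le1$.

\begin{algo}[Shifted mean]\label{alg1}
The inputs are $v$, a step size $\eta$ and a radius $R$. Put $M=\eta^{-1/4}$. The first learner runs on the spaces $\cR_K$, $K\in\cK_v$. The second runs on $\cH$ and the spaces $\cR_K\otimes\cH$, $K\in\cK_v$. For $l=1,\dots,n$, do the following.
\begin{enumerate}
\item From the first proposal $(\theta_K)$, form the ratio estimate $\rho_l$:
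\[
\tilde\delta_l(x)=R\sum_K\theta_K(x_K),\qquad
\delta_l=\min(\tilde\delta_l,\log M),\qquad \rho_l=e^{\delta_l}.
\]
\item From the second proposal $(\vartheta_0,(\vartheta_K))$, form the forecast $g_l$:
\[
a_l(x)=\{1-\delta_l(x)\}\vartheta_0+\sum_K\vartheta_K(x_K),\qquad g_l(x)=a_l(x)/\|a_l(x)\| .
\]
\item Give the first learner $h_K=\kappa_K(X_l+v,\cdot)-\rho_l(X_l)\kappa_K(X_l,\cdot)$.
\item With $\zeta_l=\rho_l(X_l)\{W_l-g_l(X_l)\}$, give the second learner
\[
h'_0=\{1-\delta_l(X_l)\}\zeta_l,\qquad h'_K=\kappa_K(X_l,\cdot)\otimes\zeta_l .
\]
\end{enumerate}
The output is $n^{-1}\sum_{l=1}^ng_l(X_l+v)$.
\end{algo}

The forecasts $g_l$ need not approximate the regression function. Their purpose is to make the residuals nearly orthogonal, on average, to the unknown ratio $\rho_v$.

\subsection{Estimating the central subspace}

Let $\wh T_\xi(v)$ be the output of Algorithm~\ref{alg1} for $T_\xi(v)$, and let $\wh T_\xi(0)$ be the sample mean of $e^{\ii\xi^\T X}\varphi(Y)$. For $v\in V_k$, put
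\[
\wh D(v)=\max_{\xi,\tau}\big\|\wh T_\xi(\lfloor\tau v\rfloor_n)-\wh T_\xi(0)\big\|,
\]
where $\xi\in V_r$ and $\tau\in[0,1]$ range over the grid of mesh $1/n$. Given a threshold $t_n$, call $v$ \emph{accepted} if $\wh D(v)\le t_n$.

\begin{algo}[Central subspace]\label{alg2}\leavevmode
\begin{enumerate}
\item Let $\wh S$ be the set of $j$ for which $e_j$ is not accepted.
\item Go through the sets $A\subseteq\wh S$ with $|A|\le k-1$ in order of increasing size. Stop at the first $A$ with the following property: for each $j\in\wh S\setminus A$ there is a grid vector $c_j\in[-1,1]^A$ such that $e_j-c_j$ is accepted.
\item Let $\Gamma$ be the $p\times|A|$ matrix with $\Gamma_A=I$, with row $c_j^\T$ for $j\in\wh S\setminus A$, and with zero rows elsewhere. Output $\wh S$, $\hat d=|A|$, and the orthogonal projection $\wh P$ onto the column space of $\Gamma$. If Step 2 finds no set, output $\hat d=0$ and $\wh P=0$.
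\end{enumerate}
\end{algo}

\subsection{Implementation details}\label{sec:details}

The user supplies constants $\omega,\gamma,L$ for which the assumptions below hold, an order $r$, an integer $k>d$, and an error probability $\epsilon\in(0,1)$. The radius $R$ is the constant of Lemma~\ref{lem:ratio}. Set
\begin{equation}\label{eq:tuning}
\ell=(k+r+\omega)\log(3np)+\log(6/\epsilon),\qquad \eta=(\ell/n)^{1/2},\qquad t_n=C_0\eta,
\end{equation}
where $C_0$ is a sufficiently large constant. The values of $s$, $d$ and $\lambda_r$ are not used.

The states of the learners are combinations of at most $2n$ kernel sections, and the forecasts lie in the span of $W_1,\dots,W_n$. One run of Algorithm~\ref{alg1} therefore takes $O(Qn^2+n^3)$ operations. Here an evaluation of a kernel, a distance or an elementary function counts as one operation. One value of $\wh D$ takes $O(p^rn^{r+1})$ runs.

\section{Theoretical results}\label{sec:theory}

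Proposition~\ref{prop:cover} describes the signal strengths, and Theorem~\ref{thm:shift} bounds the error for one shift. Theorems~\ref{thm:test} and~\ref{thm:main} treat testing and subspace estimation. We use the following assumptions, with constants $\gamma\ge0$ and $L\ge1$.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The density has the form \eqref{eq:mrf}. Each $U_K$ has $\alpha=\lfloor\omega/2\rfloor+1$ continuous derivatives. Its partial derivatives of orders $1,\dots,\alpha$ are bounded in absolute value by $L_Kw^\gamma$, where $\max_j\sum_{K\ni j}L_K\le L$.
\item\label{A2} $\E\exp(|X_j|^{\gamma+1}/L)\le2$ for every coordinate $j\in[p]$.
\item\label{A3} The response space is Polish, and the compatible metric $m\le1/2$ has strong negative type.
\end{enumerate}

For pairwise and three-way interactions, \ref{A1} asks for two derivatives. It allows nonconvex potentials, dense graphs and arbitrarily weak edges, and it requires no decay of correlations. With $\gamma=1$, \ref{A2} says that each coordinate is sub-Gaussian. Assumption \ref{A3} can always be arranged, as explained in Section~\ref{sec:method}. None of the three restricts the conditional distribution of $Y$ given $X$.

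\begin{proposition}\label{prop:cover}
Assume \ref{A1}--\ref{A3} and $d\ge1$.
\begin{enumerate}[label=(\alph*)]
\item The column space of $B^\star$ lies in $\cs$, and $\lambda_0$ is the $d$th largest eigenvalue of $B^\star$.
\item $\lambda_s>0$.
\item If the graph has maximum degree $\Delta$ and the characteristic function of $\bm\beta^\T X$ has no zeros, then $\lambda_{d(\Delta+1)}>0$. If $X$ is Gaussian, then $\lambda_d>0$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:shift}
Assume \ref{A1} and \ref{A2}, and let $0\ne v\in V_k$. Let $\|W\|\le1$, with any conditional distribution given $X$. Take $\ell\ge\log(2|\cK_v|+2)$ and $\eta=(\ell/n)^{1/2}$. With probability at least $1-6e^{-\ell}$, the output of Algorithm~\ref{alg1} is within $C\eta$ of $\E\{\rho_v(X)W\}$.
\end{theorem}

For functionals of this kind in fixed dimension, the parametric rate requires the smoothness of the regression and of the weight to add up to at least half the dimension \citep{robins2009}. In Theorem~\ref{thm:shift} the regression has no smoothness. The relevant dimension is $\omega$, although $\rho_v$ may depend on all $p$ coordinates.

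\begin{theorem}\label{thm:test}
Assume \ref{A1}--\ref{A3} and use the tuning \eqref{eq:tuning}. There are a constant $C_1$ and an event of probability at least $1-\epsilon$ on which the following hold for all $v\in V_k$.
\begin{enumerate}[label=(\alph*)]
\item If $Pv=0$, then $v$ is accepted.
\item If $v$ is accepted, then $D(v)\le2t_n$.
\item If $v$ is accepted, $d\ge1$ and $\lambda_r\ge C_1t_n$, then $|Pv|\le4t_n\lambda_r^{-1/2}$.
\end{enumerate}
\end{theorem}

The theorem allows $s=p$ with $p$ much larger than $n$. Taking $v=e_j$ tests all the hypotheses $j\notin S$ with family-wise error at most $\epsilon$.

For confidence regions, let $k>d$ and take any $A$ with $|A|=d$ and $\bm\beta_A$ invertible. The matrix $\bm\beta\bm\beta_A^{-1}$ is identifiable; call its $j$th row $c_j^{*\T}$. For $j\notin A$, collect all $c\in\R^A$ such that $(e_j-c)/\max(1,\|c\|_\infty)$ is accepted. By (a), these regions cover all the $c_j^*$ simultaneously with probability at least $1-\epsilon$. Under the signal condition in (c), every member $c$ satisfies
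\[
|\bm\beta_A^\T(c-c_j^*)|\le4\max(1,\|c\|_\infty)\,t_n\lambda_r^{-1/2}.
\]
This gives a conservative finite-sample answer, under \ref{A1}--\ref{A3}, to the inference question of \citet{weng2023}.

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3} and $1\le d<k$, and use the tuning \eqref{eq:tuning}. On the event of Theorem~\ref{thm:test}, Algorithm~\ref{alg2} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\wh S\subseteq S$ and $\hat d\le d$. The number of operations is $O\{Qp^r(p+s^{d+1})n^{d+r+4}\}$.
\item If $\lambda_r\ge C_1t_n$, then
\[
\|\wh P-P\|_\F^2\le\frac{32\,s\,t_n^2}{\lambda_r}\le C\,\frac{s\log(np/\epsilon)}{n\lambda_r}.
\]
Moreover, $\hat d=d$ if $32st_n^2<\lambda_r$, and $\wh S=S$ if $\min_{j\in S}|Pe_j|>4t_n\lambda_r^{-1/2}$.
\end{enumerate}
\end{theorem}

For Gaussian predictors satisfying \ref{A1} and \ref{A2}, take $r=0$, and let $\phi_d$ be the $d$th eigenvalue of $B$. When $\phi_d\ge C_1t_n$, the Frobenius error is of order $\{s\log(np)/(n\phi_d)\}^{1/2}$. The bound for GWIRE is proportional to $s_0\phi_d^{-1}(\log p/n)^{1/2}$, where the row sparsity $s_0$ of $B$ typically equals $s$. We need no irrepresentability condition and no relation between $S$ and the graph. On the other hand, the theory for GWIRE covers some non-Gaussian elliptical designs that \ref{A1} excludes.

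For bounded $s$, take $r=s$ and $k=s+1$. The frequencies supported on $S$ give a positive lower bound for $\lambda_s$ that depends only on the distribution of $(X_S,Y)$; this is shown in the proof of Proposition~\ref{prop:cover}. Fix that distribution, and let $n\to\infty$ with $\log p=o(n)$ and the constants in \ref{A1} and \ref{A2} fixed. Then, with probability tending to one, $\wh S=S$, $\hat d=d$, and the Frobenius error is $O[\{\log(np)/n\}^{1/2}]$. This holds for every regression, without linearity, coverage or smoothness of the link.

\section{Examples and lower bounds}\label{sec:examples}

\subsection{Examples}

In this section a binary response takes values $\pm1$, with $m(1,-1)=1/2$.

\begin{exam}[Admissible predictors]
A centered Gaussian vector satisfies \ref{A1} and \ref{A2} with $\gamma=1$ if its variances and the absolute row sums of its precision matrix are bounded.

Next let $U(x)=\sum_jx_j^4-\sum_{i<j}J_{ij}x_ix_j$, where $(J_{ij})$ is symmetric with zero diagonal and absolute row sums at most $J$. Then \ref{A1} holds with $\gamma=3$. For odd $q$, integration by parts gives $\E\{X_j^q\partial_jU(X)\}=q\E X_j^{q-1}$. By H\"older's inequality, $a=\max_j(\E X_j^{q+3})^{1/(q+3)}$ satisfies $4a^4\le q+Ja^2$. Hence \ref{A2} holds with $L$ depending only on $J$. The coupling $J$ need not be small.
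\end{exam}

\begin{exam}[Failure of linearity]\label{ex:fail}
Let $f(x_1,x_2)=\phi(x_1)\phi(x_2)(1+\tfrac12\cos x_1\sin x_2)$, where $\phi$ is the standard normal density. Let $Y$ be binary with $\E(Y\mid X)=\cos X_1$, so that $\cs$ is spanned by $e_1$. By symmetry in $x_1$, $\cov(X_1,X_2)=\cov(X_1,Y)=0$. However, $\cov(X_2,Y)=\tfrac12e^{-1/2}\mathrm{var}(\cos X_1)>0$. The column space of $\Sigma^{-1}\Lambda\Sigma^{-1}$ is therefore spanned by $e_2$. Theorem~\ref{thm:main} applies with $r=1$.
\end{exam}

\begin{exam}[Why the shifts are finite]\label{ex:rough}
If $Y=\mathrm{sign}(X_1)$, then $B^\star_{11}$ is the square of the density of $X_1$ at zero. A density with finitely many derivatives cannot be estimated at a point at the parametric rate. So a parametric bound on the entries of $B^\star$ is not available as a route to Theorem~\ref{thm:main}.
\end{exam}

\subsection{Lower bounds}

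The first bound shows that the unknown density does not affect the rate. It adapts the usual argument for sparse subspaces \citep{vu2013,tan2020,lin2021}.

\begin{theorem}\label{thm:minimax}
Fix $d\ge1$ and a response space that satisfies \ref{A3} and has at least $d+1$ points. There is $c>0$, depending only on these, with the following property. Let $2d\le s\le p$, $p\ge d+3$ and $0<\lambda\le c$. For every estimator $\wh P$ there is a distribution with $X\sim N(0,I_p)$, structural dimension $d$, at most $s$ active predictors and $\lambda_0\ge\lambda$, under which
\[
\pr\Big[\|\wh P-P\|_\F^2\ge c\min\Big\{1,\frac{s\log(ep/s)}{n\lambda}\Big\}\Big]\ge\frac14 .
\]
\end{theorem}

The standard normal distribution satisfies \ref{A1} and \ref{A2} with $\gamma=1$ and $L=3$, and $\lambda_r\ge\lambda_0$. So Theorems~\ref{thm:main} and~\ref{thm:minimax} match up to constants when $n\le p^C$, $2d\le s\le p^{1-c}$ and $C_1t_n\le\lambda\le c$.

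The second bound concerns smoothness. Its construction follows the pattern of \citet{robins2009}.

\begin{theorem}\label{thm:smooth}
Let $p=\omega\ge4$, $\gamma=1$ and $r=0$, let $Y$ be binary, and let $\cK$ contain all nonempty subsets of $[p]$. Replace $\alpha$ in \ref{A1} by an integer $1\le\alpha'<(\omega-1)/2$. There are $L$ and $c>0$, depending only on $\omega$, such that every test of
\[
p\notin S\qquad\text{against}\qquad D(e_p)\ge c\,n^{-2\alpha'/(2\alpha'+\omega-1)}
\]
has worst-case error probabilities that sum to at least $3/4$.
\end{theorem}

The exponent is less than $1/2$. For $\omega\ge4$, no procedure can therefore satisfy parts (a) and (b) of Theorem~\ref{thm:test} if the potentials have two derivatives fewer than we assume.

The third bound concerns computation. A statistical query algorithm with tolerance $\tau$ adaptively chooses functions $\chi(x,y)\in[-1,1]$ and learns each expectation up to an adversarial error $\tau$. The proof uses the orthogonality argument of \citet{blum1994}.

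\begin{theorem}\label{thm:sq}
Let $s\ge2$ and $p\ge8s$. Each of the following describes a family of distributions with binary $Y$, $d=1$ and $s$ active predictors.
\begin{enumerate}[label=(\alph*)]
\item The graph is unknown, $\lambda_0\ge s/576$, and \ref{A1} and \ref{A2} hold with $\omega=s$, $\gamma=1$ and $L$ depending only on $\omega$.
\item The predictors are independent with a known density, and \ref{A1} and \ref{A2} hold with $\omega=2$, $\gamma=1$ and an absolute constant $L$.
\end{enumerate}
In each case, for every algorithm that makes at most $\tau^2\binom ps$ queries, there are a member of the family and valid answers such that $\|\wh P-P\|_\F^2\ge1$ with probability at least $1/2$. Here the output $\wh P$ is an orthogonal projection.
\end{theorem}

In case (a), Theorem~\ref{thm:main} with $r=0$ takes $O(p^\omega n^5)$ operations, so the exponents of $p$ agree. With a known graph of bounded degree it takes $O(pn^5)$. Case (b) shows that, without a signal condition of bounded order, a cost of order $p^s$ is unavoidable for these algorithms.

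\section{Discussion}\label{sec:discussion}

For smooth light-tailed Markov random fields of bounded order and bounded interaction strength, the factorization of the density can take the place of the linearity condition. Knowledge of the graph then affects the running time of our procedure but not its rate.

The results are theoretical, and we report no numerical study. The grid search is expensive, the constants grow quickly with $L$ and $k$, and the threshold requires an upper bound on $L$. Proposition~\ref{prop:cover} shows that the signal is positive but does not say how it decays with $s$. Three problems remain open: confidence regions with asymptotically exact coverage, a growing structural dimension, and discrete predictors, for which shifts are not available.

\appendix
\section{Proofs}\label{app}

By \ref{A2} and H\"older's inequality, for all $t,q>0$ and $|K|\le\omega$,
\begin{equation}\label{eq:moments}
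\E\exp\{t\,w^\gamma(X_K)\}\le C(t),\qquad \E\,w^q(X_K)\le C(q).
\end{equation}

\subsection{Three lemmas}

\begin{lemma}\label{lem:ratio}
Assume \ref{A1} and \ref{A2}. There is a constant $R$ such that $\sum_{K\in\cK_v}\|\delta_K\|_{\cR_K}\le R$ for every $v\in V_k$. For every $q\ge1$ we have $\E\rho_v^q(X)\le C(q)$. Also, $\E|\sum_K\theta_K(X_K)|^q\le C(q)$ whenever $\sum_K\|\theta_K\|_{\cR_K}\le1$.
\end{lemma}

\begin{proof}
The partial derivatives of $\delta_K$ of orders $0,\dots,\alpha$ are bounded by $CL_Kw^\gamma$. For order zero this follows from the mean value theorem. The derivatives of $w^{-b}$ up to order $\alpha$ are bounded by $Cw^{-b}$. Hence those of $w^{-b}\delta_K$ are bounded by $CL_Kw^{-\omega}$, which is square integrable on $\R^K$. So $\|\delta_K\|_{\cR_K}\le CL_K$. The first claim follows from $\sum_{K\in\cK_v}L_K\le kL$.

Next, $|\log\rho_v(x)|\le C\sum_{K\in\cK_v}L_Kw^\gamma(x_K)$. Jensen's inequality with weights proportional to $L_K$ gives $\E\rho_v^q\le\max_K\E\exp\{qCkL\,w^\gamma(X_K)\}$, and \eqref{eq:moments} applies. Finally, $|\theta_K(x_K)|\le\|\theta_K\|w^b(x_K)$, so the last claim follows from Minkowski's inequality.
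\end{proof}

\begin{lemma}\label{lem:learner}
Suppose that a learner on $N$ separable Hilbert spaces proposes $\theta_{l,j}$ and receives $h_{l,j}$ in round $l$. Let the $h_{l,j}$ be adapted to a filtration, and let $\E_l$ denote conditional expectation given the past before round $l$. Put $\bar h_{l,j}=\E_lh_{l,j}$, and assume that $\sigma_l^2=\max_j\E_l\|h_{l,j}\|^2$ is finite. If $\ell\ge\log(2N)$, then with probability at least $1-2e^{-\ell}$,
\[
\max_j\Big\|\sum_{l=1}^n\bar h_{l,j}\Big\|\le\sum_{l=1}^n\sum_j\langle\theta_{l,j},\bar h_{l,j}\rangle+\frac{4\ell}\eta+5\eta\sum_{l=1}^n\sigma_l^2 .
\]
\end{lemma}

\begin{proof}
We use the function $G(a)=\cosh\|a\|$, as in \citet{pinelis1994}. Its Hessian is at most $G(a)$ times the identity, and $G(a+z)\le e^{\|z\|}G(a)$. Taylor's formula gives
\begin{equation}\label{eq:cosh}
G(a+z)\le G(a)+\langle\nabla G(a),z\rangle+G(a)(e^{\|z\|}-1-\|z\|).
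\end{equation}
The last factor is at most $\|z\|^2$ for $\|z\|\le1$, and at most $2\|z\|^2$ for $\|z\|\le2$.

Let $z_{l,j}=\eta h_{l,j}1\{\eta\|h_{l,j}\|\le1\}$ and $\bar z_{l,j}=\E_lz_{l,j}$. Put $\Phi_l=\sum_jG(\sum_{i\le l}z_{i,j})$, so that $\Phi_0=N$. By \eqref{eq:learner} and \eqref{eq:cosh},
\[
\E_l\Phi_l\le\Phi_{l-1}\exp\Big(\sum_j\langle\theta_{l,j},\bar z_{l,j}\rangle+\eta^2\sigma_l^2\Big).
\]
Dividing $\Phi_l$ by the product of these predictable factors gives a nonnegative supermartingale. Apply Markov's inequality and $\cosh x\ge e^x/2$. With probability at least $1-e^{-\ell}$,
\[
\max_j\Big\|\sum_lz_{l,j}\Big\|\le2\ell+\sum_{l,j}\langle\theta_{l,j},\bar z_{l,j}\rangle+\eta^2\sum_l\sigma_l^2 .
\]
Repeat the argument with the increments $z_{l,j}-\bar z_{l,j}$, which have conditional mean zero and norm at most $2$. With probability at least $1-e^{-\ell}$,
\[
\max_j\Big\|\sum_l(z_{l,j}-\bar z_{l,j})\Big\|\le2\ell+2\eta^2\sum_l\sigma_l^2 .
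\]
The sum of the two bounds controls $\max_j\|\sum_l\bar z_{l,j}\|$. We have $\|\bar z_{l,j}-\eta\bar h_{l,j}\|\le\eta^2\sigma_l^2$ and $\sum_j\|\theta_{l,j}\|\le1$. So replacing $\bar z$ by $\eta\bar h$ costs at most $\eta^2\sum_l\sigma_l^2$ on each side. Divide by $\eta$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Assume \ref{A1}--\ref{A3}. For $\xi\in V_r$ and all $u,u'\in\R^p$,
\[
\|T_\xi(u)-T_\xi(u')\|\le C|u-u'|,\qquad \|T_\xi(u)-T_\xi(0)-\dot T_\xi(u)\|\le C_2|u|^2 .
\]
If $d\ge1$, then for all $v$,
\begin{equation}\label{eq:Dlower}
D(v)\ge\min\{\lambda_r^{1/2}|Pv|/2,\ \lambda_r/(4C_2)\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\alpha\ge2$, \ref{A1} and \eqref{eq:moments} give
\[
\E|u^\T\nabla^2U(X)u|\le C\sum_KL_K|u_K|^2\le CL|u|^2 .
\]
The functions $\partial_uf$ and $\partial_u^2f=f\{(u^\T\psi)^2-u^\T\nabla^2Uu\}$ are integrable, so the latter has integral zero. Thus $\E\{u^\T\psi(X)\}^2\le C|u|^2$ as well.

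Put $q(x)=e^{\ii\xi^\T x}f(x)$. As $|\xi|^2\le r$, we get $\int|\partial_uq|\le C|u|$ and $\int|\partial_u^2q|\le C|u|^2$. Now $T_\xi(u)=\int q(x-u)g(x)\,dx$, $\dot T_\xi(u)=-\int g\,\partial_uq$ and $\|g\|\le1$. The first two claims follow from Taylor's formula for translations in $L^1$.

Since $T_\xi(\tau v)=T_\xi(\tau Pv)$, definition \eqref{eq:lambda} gives $D(v)\ge\lambda_r^{1/2}a-C_2a^2$ for every $a\in[0,|Pv|]$. Take $a=\min\{|Pv|,\lambda_r^{1/2}/(2C_2)\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}

Since $\E\psi(X)=0$, expanding $m$ in terms of $\varphi$ gives $u^\T B^\star u=\|\dot T_0(u)\|^2$. Also $\dot T_0(u)=\dot T_0(Pu)$. This proves (a).

For (b) and (c), the function minimized in \eqref{eq:lambda} is continuous on a compact sphere. It therefore suffices to find a set $J$, of size at most the stated order, for which the following is impossible: some unit vector $u\in\cs$ has $\dot T_\xi(u)=0$ for all $\xi\in[-1,1]^J$. Suppose that such a $u$ exists. For a function $\chi$ of $x_J$, put
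\[
\mathcal L(\chi)=\E[g(X)\{\chi(X)\,u^\T\psi(X)-\partial_u\chi(X)\}]=-\int g\,\partial_u(\chi f).
\]
Then $\mathcal L(e^{\ii\xi^\T x})=\dot T_\xi(u)$. This is real analytic in $\xi$, because $X$ has an exponential moment and $\psi$ grows polynomially. So it vanishes on all of $\R^J$. By Fourier inversion, $\mathcal L$ vanishes on smooth compactly supported functions of $x_J$. By mollification and then a smooth cutoff, $\mathcal L(\chi)=0$ for every continuously differentiable $\chi(x_J)$ with $\E(\chi^2+|\nabla\chi|^2)<\infty$.

For (b), take $J=S$. The marginal density $f_S$ is positive, and we check that it is continuously differentiable. By \ref{A2} and Fubini's theorem, there is $x_S^0$ such that $\int f(x_S^0,y)\exp\{tw^\gamma(y)\}\,dy<\infty$ for all $t$. By \ref{A1}, a multiple of one such integrand dominates $f(x_S,y)$ and its gradient for $x_S$ in any given bounded set. So we may differentiate under the integral.

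Now take $\chi=\chi_0/f_S$, with $\chi_0$ smooth and compactly supported on $\R^S$. Both $g$ and $u$ involve only the coordinates in $S$. Integrating out the others gives $\int g\,\partial_u\chi_0\,dx_S=0$. Hence $g$ is invariant along $u$, which contradicts \eqref{eq:invariance}. For $\xi\in\R^S$, the map $T_\xi$ depends only on the distribution of $(X_S,Y)$, and so does the resulting lower bound for $\lambda_s$.

For (c), we first find a linear space $E$ with $\bm\beta^\T E=\R^d$ such that $\rho_z$ depends only on $x_J$ for every $z\in E$. In the first case, choose $A$ with $|A|=d$ and $\bm\beta_A$ invertible. Let $E=\R^A$, and let $J$ consist of $A$ and its neighbors. In the Gaussian case, choose $J$ with $|J|=d$ and $(\Sigma\bm\beta)_J$ invertible, and let $E=\Sigma\R^J$. This works because $\rho_{\Sigma a}(x)\propto\exp(a^\T x)$.

For $z\in E$, both $\rho_z$ and its gradient are bounded by a multiple of $\exp\{tw^\gamma(x)\}$ for some $t$. Hence
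\[
0=\mathcal L(\rho_z)=-\int g(x)\,\partial_uf(x-z)\,dx=\partial_uT_0(z).
\]
Write $g(x)=g_0(\bm\beta^\T x)$. Then $T_0(z)=H(\bm\beta^\T z)$, where $H(y)=\E g_0(\bm\beta^\T X+y)$. We have shown that the derivative of $H$ along $\bm\beta^\T u$ vanishes on all of $\R^d$. Thus, for each $t$, the bounded function $g_0(\cdot+t\bm\beta^\T u)-g_0$ integrates to zero against every translate of the density of $\bm\beta^\T X$.

By the theorem of \citet{wiener1932}, the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1(\R^d)$. So $g_0(\cdot+t\bm\beta^\T u)=g_0$ almost everywhere. This again contradicts \eqref{eq:invariance}. \qed

\subsection{Proof of Theorem~\ref{thm:shift}}

The output and the target both have norm at most one. We may therefore assume that $\eta$ is below a small constant, and in particular that $M\ge1$. Write $\rho=\rho_v$ and $\delta=\log\rho$. The functions $\rho_l$, $\delta_l$ and $g_l$ depend only on the first $l-1$ observations. Under $\E_l$ they are held fixed and evaluated at a new observation $(X,W)$. Define
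\[
\cJ_l=\E_l\{(\rho-\rho_l)(\delta-\delta_l)\},\qquad \bar\cJ=\frac1n\sum_l\cJ_l .
\]
The integrand is nonnegative, and $\cJ_l$ is finite by Lemma~\ref{lem:ratio}. We work on the event, of probability at least $1-4e^{-\ell}$, on which Lemma~\ref{lem:learner} holds for both learners.

\medskip\noindent\emph{Step 1: second moments.}
Where $\rho_l>e\rho$, we have $\delta_l-\delta>1$ and $\rho_l-\rho\ge\rho_l/2$. Since $\rho_l\le M$, it follows that
\[
\E_l\rho_l^3\le e^3\E\rho^3+2M^2\cJ_l .
\]
Use $\rho_l^2a^2\le\rho_l^3+a^6$ with $a=w^b(X_K)$ and with $a=|1-\delta_l|\le1+|\tilde\delta_l|$. By Lemma~\ref{lem:ratio}, \eqref{eq:moments} and $\|W-g_l\|\le2$, both learners satisfy
\begin{equation}\label{eq:sigma}
\sigma_l^2\le C(1+M^2\cJ_l).
\end{equation}

\medskip\noindent\emph{Step 2: the first learner.}
Let $u=\sum_Ku_K$ with $u_K\in\cR_K$. The reproducing property and $\E u(X+v)=\E\{\rho(X)u(X)\}$ give
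\[
\sum_K\langle u_K,\bar h_{l,K}\rangle=\E_l\{(\rho-\rho_l)u\}.
\]
Taking $u=\delta$ and using Lemma~\ref{lem:ratio}, we obtain $\sum_l\E_l\{(\rho-\rho_l)\delta\}\le R\max_K\|\sum_l\bar h_{l,K}\|$. Taking $u=\tilde\delta_l$, we obtain $R\sum_K\langle\theta_{l,K},\bar h_{l,K}\rangle=\E_l\{(\rho-\rho_l)\tilde\delta_l\}$. Lemma~\ref{lem:learner}, \eqref{eq:sigma} and $\ell=n\eta^2$ now give
\[
\frac1n\sum_l\E_l\{(\rho-\rho_l)(\delta-\tilde\delta_l)\}\le C\eta(1+M^2\bar\cJ).
\]
The difference $\tilde\delta_l-\delta_l$ lies in $[0,|\tilde\delta_l|]$, and it vanishes unless $\rho_l=M$. Hence
\[
\E_l\{(\rho-\rho_l)(\tilde\delta_l-\delta_l)\}\le\E_l\{(\rho-M)_+|\tilde\delta_l|\}\le M^{-4}\E_l(\rho^5|\tilde\delta_l|)\le C\eta .
\]
Adding the two bounds gives $\bar\cJ\le C\eta+C\eta^{1/2}\bar\cJ$. For small $\eta$ the last term can be absorbed. Together with \eqref{eq:sigma}, this yields
\begin{equation}\label{eq:J}
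\bar\cJ\le C\eta,\qquad \frac1n\sum_l\sigma_l^2\le C\quad\text{for both learners.}
\end{equation}

\medskip\noindent\emph{Step 3: the second learner.}
In round $l$, the inner product of the proposal with the received vectors is
\[
\rho_l(X_l)\langle a_l(X_l),W_l-g_l(X_l)\rangle=\rho_l(X_l)\{\langle a_l(X_l),W_l\rangle-\|a_l(X_l)\|\}\le0 .
\]
By Lemma~\ref{lem:learner} and \eqref{eq:J}, $\|n^{-1}\sum_l\bar h'_{l,j}\|\le C\eta$ for $j=0$ and for every $j\in\cK_v$. Contraction with $\delta_K$ maps $\kappa_K(x,\cdot)\otimes\zeta$ to $\delta_K(x_K)\zeta$ and has operator norm at most $\|\delta_K\|_{\cR_K}$. Apply it to the $K$th component, sum over $K$, and add the component $j=0$. This gives
\begin{equation}\label{eq:balance}
\Big\|\frac1n\sum_l\E_l\{\rho_l(1+\delta-\delta_l)(W-g_l)\}\Big\|\le C(1+R)\eta .
\end{equation}

\medskip\noindent\emph{Step 4: the linearization error.}
The tangent inequalities for the exponential at $\delta_l$ and at $\delta$ give
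\[
0\le\rho-\rho_l(1+\delta-\delta_l)\le(\rho-\rho_l)(\delta-\delta_l).
\]
With $\|W-g_l\|\le2$, \eqref{eq:J} and \eqref{eq:balance}, we conclude that
\[
\Big\|\E(\rho W)-\frac1n\sum_l\E_l(\rho g_l)\Big\|\le C\eta+2\bar\cJ\le C'\eta .
\]
Finally, $\E_l(\rho g_l)=\E_lg_l(X_l+v)$. So $g_l(X_l+v)-\E_l(\rho g_l)$ is a martingale difference of norm at most $2$. A sum of $n$ such differences in a Hilbert space exceeds $x$ in norm with probability at most $2\exp\{-x^2/(8n)\}$ \citep[Theorem 3.5]{pinelis1994}. Taking $x=(8n\ell)^{1/2}$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

There are at most $(3np)^{k+r}$ grid pairs $(\xi,v)\in V_r\times V_k$. Since $|\cK_v|\le kp^{\omega-1}$, the value of $\ell$ in \eqref{eq:tuning} is admissible in Theorem~\ref{thm:shift}. For $v=0$ the same error bound follows from the martingale inequality just quoted. By a union bound, with probability at least $1-\epsilon$ we have $\|\wh T_\xi(v)-T_\xi(v)\|\le C\eta$ for all grid pairs.

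Rounding $\tau$ and $\tau v$ changes $T_\xi(\tau v)$ by at most $C/n$, by Lemma~\ref{lem:taylor}. Rounding $\xi$ changes it by at most $\E|(\xi-\lfloor\xi\rfloor_n)^\T X|\le C/n$. Since $1/n\le\eta$, for large $C_0$ we obtain
\begin{equation}\label{eq:uniform}
|\wh D(v)-D(v)|\le t_n/2,\qquad |D(\lfloor v\rfloor_n)-D(v)|\le t_n/2\qquad\text{for all }v\in V_k .
\end{equation}
Parts (a) and (b) follow from the first inequality. For (c), take $C_1=9C_2$. Then $\lambda_r/(4C_2)>2t_n\ge D(v)$, so \eqref{eq:Dlower} gives $\lambda_r^{1/2}|Pv|/2\le2t_n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:test}(a) gives $\wh S\subseteq S$. Let the rows of $\bm\beta$ indexed by $\wh S$ span a space of dimension $d'\le d$. Choose $d'$ of these rows, indexed by $A^*$, whose parallelepiped has the largest volume; this is the maximal volume principle of \citet{goreinov2001}. By Cramer's rule, every other row $j\in\wh S$ is a combination of them with a coefficient vector $c\in[-1,1]^{A^*}$. Thus $e_j-c\in V_k$ and $P(e_j-c)=0$. By \eqref{eq:uniform}, $e_j-\lfloor c\rfloor_n$ is accepted.

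So $A^*$ has the property required in Step 2, and the search stops at a set $A$ with $\hat d=|A|\le d$. It evaluates $\wh D$ at most $p+O(s^{d+1}n^d)$ times. Each evaluation costs $O(Qp^rn^{r+4})$ operations by Section~\ref{sec:details}. This proves (a).

Now let $\lambda_r\ge C_1t_n$, and consider the $j$th row of $\bm\beta-\Gamma\bm\beta_A$. It is zero for $j\in A$ and for $j\notin S$. It equals $(e_j-c_j)^\T\bm\beta$ for $j\in\wh S\setminus A$, and $e_j^\T\bm\beta$ for $j\in S\setminus\wh S$. In the last two cases it has the form $v^\T\bm\beta$ with $v$ accepted. By Theorem~\ref{thm:test}(c), its norm is at most $4t_n\lambda_r^{-1/2}$. Therefore
\[
\|(I-\wh P)\bm\beta\|_\F^2\le\|\bm\beta-\Gamma\bm\beta_A\|_\F^2\le16st_n^2/\lambda_r .
\]
No bound on the conditioning of $\bm\beta_A$ is needed. Since $\hat d\le d$,
\[
d-\hat d\le\|\wh P-P\|_\F^2=\hat d+d-2\,\tr(\wh PP)\le2\|(I-\wh P)\bm\beta\|_\F^2 .
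\]
This proves the error bound and the claim about $\hat d$. The claim about $\wh S$ is Theorem~\ref{thm:test}(c) with $v=e_j$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

Take distinct points $y_0,\dots,y_d$. By \ref{A3}, the vectors $\varphi(y_j)-\varphi(y_0)$, $j\in[d]$, are linearly independent. Let $\mu>0$ be the smallest eigenvalue of their Gram matrix. Put $a=4ed(\lambda/\mu)^{1/2}$, which is at most $1/2$ when $c$ is small.

We use the sparse Varshamov--Gilbert bound; see \citet{vu2013}. It gives $N\ge3$ unit vectors, each with at most $s-d$ nonzero coordinates, all outside $[d]$, whose pairwise distances are at least $1/2$ and for which $\log N\ge c's\log(ep/s)$ with $c'$ absolute. Let $h^2=\min\{1,\log N/(40na^2)\}$. For each such vector $z$, set $\theta_1=e_1+hz$ and $\theta_j=e_j$ for $2\le j\le d$. Define
\[
\pr(Y=y_j\mid X)=\frac{1+a\sin(\theta_j^\T X)}{4d},\qquad j\in[d],
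\]
and give the remaining probability to $y_0$. Gaussian integration by parts yields
\[
\dot T_0(u)=\frac a{4d}\sum_{j=1}^de^{-|\theta_j|^2/2}(\theta_j^\T u)\{\varphi(y_j)-\varphi(y_0)\}.
\]
The $\theta_j$ are orthogonal, with $1\le|\theta_j|^2\le2$. So they span $\cs$, at most $s$ predictors are active, and $\lambda_0\ge(a/4d)^2e^{-2}\mu=\lambda$.

The probabilities of $y_1$ and $y_0$ are at least $1/(8d)$ and $1/2$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we find that the divergence between two of these $n$-sample distributions is at most $na^2h^2|z-z'|^2\le(\log N)/10$. The corresponding projections satisfy
\[
\|P-P'\|_\F^2=2\sin^2\angle(\theta_1,\theta_1')\ge h^2|z-z'|^2/2\ge h^2/8 .
\]
By Fano's inequality, under one of the distributions the squared error is at least $h^2/32$ with probability at least $9/10-\log2/\log3>1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

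Put $q=\omega-1$ and write $x=(z,t)$ with $z\in\R^q$. Let $1/h=\lceil n^{2/(q+2\alpha')}\rceil$ and $a=h^{\alpha'}/4$. Divide $[0,1]^q$ into cubes of side $h$. In each cube place a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$, multiplied by an independent uniform sign. Call the sum $\zeta(z)$. The function $\zeta^2$ does not depend on the signs.

Under the null hypothesis, let $X$ have density $1+a\zeta(z)\sin t$ with respect to $N(0,I_p)$, and let $\E(Y\mid X)=\zeta/4$. Then $p\notin S$. The potential $-\log(1+a\zeta\sin t)$ has bounded derivatives up to order $\alpha'$, uniformly in $h$. So the assumptions hold with $L$ depending only on $\omega$.

Under the alternative, let $X\sim N(0,I_p)$ and $\E(Y\mid X)=(\zeta+a\zeta^2\sin t)/4$. Then
\[
D(e_p)\ge\|T_0(e_p)-T_0(0)\|=\tfrac18\,a\,e^{-1/2}\sin(1)\,\E\zeta^2\ge c\,n^{-2\alpha'/(2\alpha'+q)}.
\]

In both cases $z$ is standard normal. Given $z$ and the signs, consider the densities of $(t,y)$ with respect to the product of the standard normal and the uniform distribution. Under the alternative and the null they are, respectively,
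\[
p_1=1+y(\zeta+a\zeta^2\sin t)/4\ge1/2,\qquad p_0=p_1+a\zeta\sin t .
\]
The Kullback--Leibler divergence of $p_0$ from $p_1$ is at most $2a^2$.

Average over the signs and condition on $z_1,\dots,z_n$. Different cubes are then independent. Observations outside the cubes contribute no divergence. Neither does a cube with one observation, since $p_0-p_1$ averages to zero. By convexity, a cube with $j\ge2$ observations contributes at most $2a^2j$. The expected number of observations that share a cube with another is at most $n^2h^q$. The divergence between the two mixtures is therefore at most $2a^2n^2h^q\le1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:sq}}

Let $q_0$ be the density of the sum of a standard normal variable and an independent uniform variable on $[-\pi,\pi]$. Up to a constant, $-\log q_0(x)$ is $x^2/2$ minus the cumulant generating function of a distribution on $[-\pi,\pi]$. Each derivative of the latter function is bounded. So $q_0$ is sub-Gaussian and its potential satisfies \ref{A1} with $\gamma=1$. A variable with density $q_0$ is uniform modulo $2\pi$.

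Under $\mathbb P_0$, let the predictors be independent with density $q_0$, and let $Y$ be an independent uniform sign. For $|S|=s$, put $\sigma_S=\sum_{j\in S}x_j$ and $u_S=s^{-1/2}\sum_{j\in S}e_j$. Define $\mathbb P_S$ to have density $1+F_S/2$ with respect to $\mathbb P_0$, where
\[
F_S=\cos\sigma_S+y\sin\sigma_S\quad\text{in case (a)},\qquad F_S=y\sin\sigma_S\quad\text{in case (b)}.
\]
In case (b), the distribution of $X$ is unchanged and $\E(Y\mid X)=\tfrac12\sin\sigma_S$. In case (a), there is one additional potential, $-\log(1+\tfrac12\cos\sigma_S)$, and $\E(Y\mid X)=g_0(\sigma_S)$ with $g_0(\sigma)=\sin\sigma/(2+\cos\sigma)$. In both cases $\cs$ is spanned by $u_S$. In case (a), integration by parts on the circle gives
\[
\E g_0'(\sigma_S)=\frac1{4\pi}\int_{-\pi}^\pi\frac{\sin^2\sigma}{2+\cos\sigma}\,d\sigma\ge\frac1{12},
\]
so $\lambda_0=s\{\E g_0'(\sigma_S)\}^2/4\ge s/576$.

The functions $F_S$ are orthogonal in $L^2(\mathbb P_0)$ and have norm at most one. By Bessel's inequality, the expectation of a query under $\mathbb P_S$ differs from its expectation under $\mathbb P_0$ by more than $\tau$ for at most $1/(4\tau^2)$ sets $S$. Let the answer be the $\mathbb P_0$ expectation whenever that is valid, and the true expectation otherwise. Fix the internal randomness of the algorithm. For at least three quarters of the sets $S$, it sees only $\mathbb P_0$ expectations and returns the same projection $\wh P$.

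The inequality $\|\wh P-u_Su_S^\T\|_\F^2<1$ requires $\wh P=\hat u\hat u^\T$ for a unit vector $\hat u$ with $(\hat u^\T u_S)^2>1/2$. We have $(\hat u^\T u_S)^2\le|\hat u_S|^2$, whose average over $S$ is $s/p$. So the inequality holds for at most a fraction $2s/p\le1/4$ of the sets. The algorithm therefore fails for at least half of them. Averaging over its randomness completes the proof. \qed

\begin{thebibliography}{99}
\small
\bibitem[Babichev and Bach(2018)]{babichev2018} Babichev, D. and Bach, F. (2018). Slice inverse regression with score functions. \emph{Electron. J. Stat.} 12.
\bibitem[Blackwell(1956)]{blackwell1956} Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6.
\bibitem[Blum et~al.(1994)]{blum1994} Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}.
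\bibitem[Chandrasekaran and Klivans(2025)]{chandrasekaran2025} Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov random fields. arXiv:2506.00764.
\bibitem[Cook and Nachtsheim(1994)]{cook1994} Cook, R.~D. and Nachtsheim, C.~J. (1994). Reweighting to achieve elliptically contoured covariates in regression. \emph{J. Amer. Statist. Assoc.} 89.
\bibitem[Cornacchia et~al.(2025)]{cornacchia2025} Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.
\bibitem[D\'iaz Mu\~noz and van der Laan(2012)]{diaz2012} D\'iaz Mu\~noz, I. and van der Laan, M. (2012). Population intervention causal effects based on stochastic interventions. \emph{Biometrics} 68.
\bibitem[Goreinov and Tyrtyshnikov(2001)]{goreinov2001} Goreinov, S.~A. and Tyrtyshnikov, E.~E. (2001). The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.} 280.
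\bibitem[H\"ardle and Stoker(1989)]{hardle1989} H\"ardle, W. and Stoker, T.~M. (1989). Investigating smooth multiple regression by the method of average derivatives. \emph{J. Amer. Statist. Assoc.} 84.
\bibitem[Kim et~al.(2022)]{kim2022} Kim, M.~P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. \emph{Proc. Natl. Acad. Sci.} 119.
\bibitem[Klivans and Meka(2017)]{klivans2017} Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. \emph{FOCS}.
\bibitem[Li(1991)]{li1991} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86.
\bibitem[Lin et~al.(2021)]{lin2021} Lin, Q., Li, X., Huang, D. and Liu, J.~S. (2021). On the optimality of sliced inverse regression in high dimensions. \emph{Ann. Statist.} 49.
\bibitem[Lyons(2013)]{lyons2013} Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41.
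\bibitem[Ma and Zhu(2012)]{ma2012} Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. \emph{J. Amer. Statist. Assoc.} 107.
\bibitem[Nazin et~al.(2019)]{nazin2019} Nazin, A.~V., Nemirovsky, A.~S., Tsybakov, A.~B. and Juditsky, A.~B. (2019). Algorithms of robust stochastic optimization based on mirror descent method. \emph{Autom. Remote Control} 80.
\bibitem[Nguyen et~al.(2010)]{nguyen2010} Nguyen, X., Wainwright, M.~J. and Jordan, M.~I. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Trans. Inform. Theory} 56.
\bibitem[Petersen and M\"uller(2019)]{petersen2019} Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47.
\bibitem[Pinelis(1994)]{pinelis1994} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.
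\bibitem[Robins et~al.(2009)]{robins2009} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\bibitem[Tan et~al.(2020)]{tan2020} Tan, K., Shi, L. and Yu, Z. (2020). Sparse SIR: optimal rates and adaptive estimation. \emph{Ann. Statist.} 48.
\bibitem[Tian(2026)]{tian2026} Tian, Y. (2026). Sufficient dimension reduction via generalized Stein's lemma. arXiv:2608.15121.
\bibitem[Vandermeulen et~al.(2024)]{vandermeulen2024} Vandermeulen, R.~A., Tai, W.~M. and Aragam, B. (2024). Dimension-independent rates for structured neural density estimation. arXiv preprint.
\bibitem[Vovk(2007)]{vovk2007} Vovk, V. (2007). Non-asymptotic calibration and resolution. \emph{Theoret. Comput. Sci.} 387.
\bibitem[Vu and Lei(2013)]{vu2013} Vu, V.~Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.} 41.
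\bibitem[Weng et~al.(2023)]{weng2023} Weng, J., Tan, K., Wang, C. and Yu, Z. (2023). Sparse Fr\'echet sufficient dimension reduction with graphical structure among predictors. arXiv:2310.19114.
\bibitem[Wiener(1932)]{wiener1932} Wiener, N. (1932). Tauberian theorems. \emph{Ann. of Math.} 33.
\bibitem[Xia(2007)]{xia2007} Xia, Y. (2007). A constructive approach to the estimation of dimension reduction directions. \emph{Ann. Statist.} 35.
\bibitem[Yang et~al.(2017)]{yang2017} Yang, Z., Balasubramanian, K. and Liu, H. (2017). On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795.
\bibitem[Ying and Yu(2022)]{ying2022} Ying, C. and Yu, Z. (2022). Fr\'echet sufficient dimension reduction for random objects. \emph{Biometrika} 109.
\bibitem[Zhang et~al.(2024)]{zhang2024} Zhang, Q., Xue, L. and Li, B. (2024). Dimension reduction for Fr\'echet regression. \emph{J. Amer. Statist. Assoc.} 119.
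\bibitem[Zhu and Zeng(2006)]{zhu2006} Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. \emph{J. Amer. Statist. Assoc.} 101.
\end{thebibliography}

\end{document}
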